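# Sharing Redundancy Between Processor Types: How Many More Faults a System Can Withstand Without Repairs

Claude

*Autonomous unpublished manuscript*

ABSTRACT

A system runs $n$ processors at a time, drawn from $k$ pools, and needs $g_i$ non-faulty processors of type $i$. Faults strike running processors one at a time and are neither located nor repaired. After each fault, a deterministic scheduler may reconfigure the system. Goemans, Lynch and Saias found the best worst-case survival time for one type. They asked whether, for two types, it is optimal or nearly optimal to divide the $n$ positions between the types once and for all. We show that it is not. With $m=n-g_1-g_2-1$, two types can survive, up to an additive $m(m+2)/8$, as long as if *each* had $m$ spare positions throughout, and they cannot survive longer. We find the exact optimum when each pool size, reduced modulo $g_i+m$, is at most $g_i-m^3$. For any $k\ge2$, varying the division gains a factor of at most $3k/(k+1)$, and this constant is best possible.

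## 1 Introduction

A control system that cannot be serviced must live on the components it starts with. If it can detect a fault but cannot locate it, it has to run spare components and replace groups of them before too many have failed. When there are several kinds of components, they compete for the spare positions. The natural design gives each kind a fixed share. This paper determines how much that design can lose.

We keep the assumptions of Goemans, Lynch and Saias [4].

**Redundancy:** Exactly $n$ processors run at any time. The system crashes when, for some $i$, fewer than $g_i$ running processors of type $i$ are non-faulty. There are thus $F=n-\sum_i g_i$ spare positions.

**Faults and time:** One running processor fails in each period. The scheduler learns neither its identity nor its type, and the processor is never repaired.

**Worst case:** The scheduler is deterministic and must withstand every pattern of faults.

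For one type, it is shown in [4] that the best schedule uses batches of processors one after another. Applying it to each type, with a fixed division of the spare positions, gives a lower bound for several types. Section 5 of [4] asks whether that bound is exact, or nearly so, for two types. Saias [7] went on to study randomized schedulers for one type, but we know of no later work on several types.

A small example shows that the bound is not exact. Let $n=5$ and $g_1=g_2=1$, with pools $\{1,\dots,5\}$ and $\{1',\dots,5'\}$. A fixed division leaves some type with at most two positions, so it withstands only two faults. The schedule
$$\{1,2,3,1',2'\},\qquad \{1,2,3,4',5'\},\qquad \{4,5,1',2',3'\}$$
withstands three. A little-used batch needs few spare positions, so it can run beside a heavily used batch of the other type.

We show that this effect removes almost all competition between two types. Each type always needs one spare position, so neither can have more than $F-1$. Nevertheless, the system can live almost as long as if both had $F-1$ at all times. The shortfall is bounded independently of the pool sizes and of the $g_i$, and we find its largest possible value. The gain over a fixed division can approach $2$. With $k$ types it can approach $3k/(k+1)$, and it never exceeds this.

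Three earlier ideas are relevant. Staggering cycles to share a capacity is classical in inventory theory [1, 3]. The order in which we pair batches is an integer version of countercurrent heat exchange. Its real-valued form is analyzed by Mishchenko and Pshenichka [5] and by Fritz and Rivera [2], who prove it optimal among sequences of pairwise equilibrations. The square-root estimate in Lemma 3.6 is the estimate for that real-valued process. Finally, our upper bounds start from the matching argument of [4], recalled as Lemma 4.2. Applied to both types at once, it produces the same recurrence as the exchange process, even for schedules that do not use batches.

## 2 The Model

Fix $k\ge2$ disjoint pools $\mathcal N_i$ of sizes $N_i$, integers $g_i\ge1$, and an integer $n\le\sum_iN_i$. Put $F=n-\sum_i g_i$. We assume that $F\ge k$ and $N_i>g_i$, since otherwise no configuration withstands even one fault.

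A *schedule* is a sequence $S_1,\dots,S_T$ of sets of $n$ processors. An *adversary* is a sequence $s_1,\dots,s_T$ with $s_t\in S_t$. As in [4], repetitions are allowed. Forbidding them would change nothing, since striking a working processor instead can only hasten a crash. The schedule is *safe* if
$$|(S_t\cap\mathcal N_i)\setminus\{s_1,\dots,s_t\}|\ge g_i$$
for all adversaries and all $t$ and $i$. The *optimum survival time* $T_{\rm opt}$ is the greatest length of a safe schedule.

Safety can be checked one type at a time. Call a sequence of sets $X_1,\dots,X_T$ *$g$-safe* if, however we mark at most one element of $X_t$ at each time $t$, every $X_t$ has at least $g$ elements that are not marked at any of the times $1,\dots,t$. A schedule is safe if and only if $(S_t\cap\mathcal N_i)_t$ is $g_i$-safe for each $i$. Both notions of safety pass to subsequences.

The *slack* of $X_t$ is $|X_t|-g$. In a safe schedule, the slacks of the $k$ types at any time are positive integers with sum $F$.

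For integers $f\ge0$, let
$$H_i(f)=\max_{B\in\mathbb Z,\ B\ge0}\ \min(fB,\ N_i-g_iB). \tag{1}$$
This function is nondecreasing, and $H_i(0)=0$. For integers $f\ge1$ and $T\ge0$,
$$T\le H_i(f)\iff T+g_i\lceil T/f\rceil\le N_i. \tag{2}$$
In the notation of [4], $H_i(f)=h_{g_i+f,f}(N_i)$. It is the optimum for type $i$ alone with constant slack $f$, and is about $fN_i/(g_i+f)$. The best fixed division achieves
$$T_{\rm fix}=\max_{f_1+\dots+f_k=F,\ f_i\ge1}\ \min_i H_i(f_i).$$

## 3 The Results

For two types, put
$$m=F-1,\qquad q=\lfloor m/2\rfloor,\qquad U=\min\big(H_1(m),H_2(m)\big).$$

**Theorem 3.1** *For $k=2$,*
$$U-\min\left(\frac{q(q+1)}2,\ \sqrt{\frac{m(U+m)}{\pi}}\right)\ \le\ T_{\rm opt}\ \le\ U.$$
*If $|H_1(m)-H_2(m)|\ge mq$, then $T_{\rm opt}=U$.*

For instance, let $g_1=g_2=g$ and $N_1=N_2=N\to\infty$, with $g$ and $m$ fixed. Then
$$\frac{T_{\rm opt}}N\to\frac m{g+m},\qquad \frac{T_{\rm fix}}N\to\frac{\lceil m/2\rceil}{g+\lceil m/2\rceil}.$$
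For every $m\ge2$, a fixed division therefore loses a constant fraction of the survival time.

Our exact result uses the array $W$ defined by $W(u,0)=W(0,v)=0$ and
$$W(u,v)=\left\lfloor\frac{W(u-1,v)+W(u,v-1)+F}{2}\right\rfloor\qquad(u,v\ge1). \tag{3}$$
Let $c(\delta)=1+2+\dots+(q-\delta)$ for $0\le\delta<q$, and let $c(\delta)=0$ for $\delta\ge q$.

**Theorem 3.2** *Let $k=2$. Suppose that $N_i=B_i(g_i+m)+p_i$ for $i=1,2$, with integers $B_i\ge1$ and $0\le p_i\le g_i-m^3$. Then*
$$T_{\rm opt}=W(B_1,B_2).$$
*If in addition $B_1,B_2\ge q(q+1)$, this value equals $U-c(|B_1-B_2|)$.*

Taking $B_1=B_2$ shows that the term $q(q+1)/2$ in Theorem 3.1 is attained for every $m$, with arbitrarily large pools.

**Theorem 3.3** *For every $k\ge2$ and all values of the other parameters,*
$$T_{\rm opt}\le\frac{3k}{k+1}\,T_{\rm fix}.$$
*For no $k$ can the constant be reduced.*

The rest of this section constructs the schedules, and Section 4 proves the upper bounds. We begin with two types. For $u,v\ge1$, let
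$$d(u,v)=W(u,v)-W(u-1,v)-W(u,v-1)+W(u-1,v-1).$$
Batch $u$ of type 1 will run with batch $v$ of type 2 for $d(u,v)$ periods (see Figure 1).

$$W:\ \begin{matrix}2&3&4&4\\3&5&7&8\\4&7&9&11\\4&8&11&13\end{matrix}\qquad\qquad\qquad d:\ \begin{matrix}2&1&1&0\\1&1&1&1\\1&1&0&1\\0&1&1&0\end{matrix}$$

Figure 1. The arrays $W$ and $d$ for $F=5$ and $1\le u,v\le4$.

**Lemma 3.4** *For $u,v\ge1$, we have $d(u,v)\ge0$ and*
$$\sum_{v'\le v}d(u,v')+\sum_{u'\le u}d(u',v)\in\{F-1,F\}.$$

*Proof:* The two sums telescope to $W(u,v)-W(u-1,v)$ and $W(u,v)-W(u,v-1)$. The second assertion thus follows from (3).

For the first, put
$$x(u,v)=W(u,v)-W(u-1,v),\qquad y(u,v)=F-W(u,v)+W(u,v-1),$$
so that $x(u,0)=0$ and $y(0,v)=F$. With $z(u,v)=x(u,v-1)+y(u-1,v)$, equation (3) gives
$$x(u,v)=\lfloor z(u,v)/2\rfloor,\qquad y(u,v)=\lceil z(u,v)/2\rceil.$$
This is the exchange process: rows are empty tanks, columns are tanks holding $F$ units, and each pair in turn levels its contents. In particular, all values of $x$ and $y$ are nonnegative.

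We show that $z(u,v+1)\ge z(u,v)$ by induction on $u+v$. The inequality $x(u,v)\ge x(u,v-1)$ is clear for $v=1$ and otherwise follows from the induction hypothesis. The inequality $y(u-1,v+1)\ge y(u-1,v)$ is clear for $u=1$ and otherwise follows in the same way. Adding the two completes the induction. Hence $d(u,v)=x(u,v)-x(u,v-1)\ge0$. ∎

**Lemma 3.5** *Let $0\le T\le W(B_1,B_2)$. If $N_i\ge T+g_iB_i$ for $i=1,2$, with strict inequality for at least one $i$, then $T_{\rm opt}\ge T$.*

*Proof:* Visit the cells of the $B_1\times B_2$ grid in lexicographic order. Stay for $d(u,v)$ periods in cell $(u,v)$, and stop after $T$ periods in all. This is possible because the entries of $d$ sum to $W(B_1,B_2)$.

Give row $u$ a batch $P_u$ of type 1, of size $g_1$ plus the total number of periods spent in that row. Give column $v$ a batch $Q_v$ of type 2, of size $g_2$ plus the total number spent in that column. This takes $T+g_iB_i$ processors of type $i$. The batches can therefore be chosen disjoint, with one *reserve* processor left over.

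Consider a cell $(u,v)$ in which we spend at least one period. Let $a$ and $b$ be the numbers of periods spent in row $u$ and in column $v$ up to the end of this stay. Throughout the stay, run $g_1+a$ processors of $P_u$ and $g_2+b$ processors of $Q_v$.

We complete this set to size $n$ as follows. In every such cell but the last, $a+b\in\{F-1,F\}$ by Lemma 3.4, and we add the reserve processor if needed. In the last, $a+b\le F$, and we add arbitrary processors.

Up to the end of the stay in $(u,v)$, members of $P_u$ have run only during the $a$ periods spent in row $u$. So at most $a$ of them are faulty. Likewise at most $b$ members of $Q_v$ are faulty. Thus the schedule is safe. ∎

We next estimate the *loss* $L(u,v)=m\min(u,v)-W(u,v)$.

**Lemma 3.6** *For all $u,v\ge0$, we have $0\le L(u,v)\le c(|u-v|)$. For $B\ge1$, we have $q\le L(B,B)\le m\sqrt{B/\pi}$.*

*Proof:* The array $L$ is symmetric and vanishes on the axes. Substitute its definition into (3), using symmetry when $u=v$. For $u,v\ge1$ we obtain
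$$L(u,v)=\left\lfloor\frac{L(u-1,v)+L(u,v-1)}2\right\rfloor+\begin{cases}q&\text{if }u=v,\\0&\text{otherwise.}\end{cases} \tag{4}$$
Both lower bounds follow. Next, $c(0)=c(1)+q$, and
$$c(\delta-1)+c(\delta+1)-2c(\delta)=\begin{cases}1&\text{if }1\le\delta\le q,\\0&\text{if }\delta>q.\end{cases} \tag{5}$$
So $c(|u-v|)$ also satisfies (4). It is nonnegative on the axes, and hence dominates $L$ by induction.

Finally, consider a walk from $(B,B)$ that decreases a uniformly random coordinate by one until it reaches an axis. Dropping the floor in (4) bounds $L(B,B)$ by $q$ times the expected number of visits to the diagonal. Thus
$$L(B,B)\le q\sum_{r=0}^{B-1}\binom{2r}r4^{-r}=2qB\binom{2B}B4^{-B}\le m\sqrt{B/\pi}.$$
∎

**Lemma 3.7** *The lower bounds on $T_{\rm opt}$ in Theorem 3.1 hold. Under the hypotheses of Theorem 3.2, $T_{\rm opt}\ge W(B_1,B_2)$.*

*Proof:* If $m=1$, then $T_{\rm fix}=U$ and $W(u,v)=\min(u,v)$, so a fixed division suffices. Assume $m\ge2$, so that $q\ge1$.

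Let $B=\lceil U/m\rceil$ and $T=U-L(B,B)$. Then $T\le W(B,B)$, and (2) gives $N_i\ge U+g_iB>T+g_iB$. Hence $T_{\rm opt}\ge T$, by Lemma 3.5 if $T\ge0$ and trivially otherwise. Lemma 3.6 and $mB\le U+m$ now give the first bound.

Suppose next that, say, $H_2(m)\ge U+mq$. Then (2) gives $N_2>U+g_2(B+q)$, while $W(B,B+q)=mB\ge U$ by Lemma 3.6. So $T_{\rm opt}\ge U$ by Lemma 3.5.

For Theorem 3.2, take $T=W(B_1,B_2)$. Then $N_i\ge mB_i+g_iB_i\ge T+g_iB_i$. If $B_1\ne B_2$, the last inequality is strict for the larger $B_i$. If $B_1=B_2$, it is strict because $L(B_1,B_1)\ge q$. Lemma 3.5 applies in both cases. ∎

The example for $k$ types has one spare position too few to give every type two.

**Lemma 3.8** *For each $k\ge2$, the supremum of $T_{\rm opt}/T_{\rm fix}$ is at least $3k/(k+1)$.*

*Proof:* Let all $g_i=g$, and let $F=2k-1$. Write $k-2=e_1+e_2+e_3$ with integers $0\le e_j\le\lfloor k/3\rfloor$. For each $j$, form a vector of length $k$ with $e_j$ threes, $e_j+1$ ones and $k-2e_j-1\ge0$ twos. Its entries sum to $F$.

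A *round* consists of $3k$ periods, whose slack vectors are the $k$ cyclic shifts of each of these three vectors. In a round, each type has slack one $k+1$ times, slack two $k+1$ times, and slack three $k-2$ times.

We run rounds $1,\dots,R$. Each pool consists of generations $-1,0,\dots,R$, and each generation consists of $k+1$ disjoint batches of $g+3$ processors. In round $r$, the periods in which a type has slack $f$ receive distinct batches of its generation $r+1-f$. In each such period we run $g+f$ processors of the assigned batch.

A batch is used at most once with each slack, in increasing order of slack. When it is used with slack $f$, it therefore contains at most $f$ faults, including the current one. So the schedule is safe, and $T_{\rm opt}\ge3kR$.

Every fixed division gives some type slack one. Hence $T_{\rm fix}\le(R+2)(k+1)(g+3)/(g+1)$. Let $R$ and $g$ tend to infinity. ∎

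## 4 The Upper Bounds

We use the following form of the duality theorem for bipartite matching. Here $\gamma(C)$ is the set of neighbors of $C$.

**Theorem 4.1** (Ore [6]) *If $X$ is one side of a finite bipartite graph, then the maximum size of a matching is $\min_{C\subseteq X}\big(|X\setminus C|+|\gamma(C)|\big)$.*

The next two lemmas are the argument of [4], stated for sets of varying size.

**Lemma 4.2** *Let $X_1,\dots,X_T$ be $g$-safe, where $g,T\ge1$, and let $X_T$ have slack $f$. For some $a$ with $1\le a\le f$, one can delete $a$ terms so that the union of the sequence loses at least $g+a$ elements.*

*Proof:* Join each time $t<T$ to the elements of $X_t\cap X_T$. A matching of size $f$ would let us mark $f$ elements of $X_T$ before time $T$ and one more at time $T$, contradicting safety. By Theorem 4.1, some $C\subseteq X_T$ satisfies $|X_T\setminus C|+|\gamma(C)|\le f-1$.

Put $a=1+|\gamma(C)|$. Then $a\le f$ and $|C|\ge g+a$. Delete time $T$ and the times in $\gamma(C)$. No remaining set meets $C$. ∎

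**Lemma 4.3** *A $g$-safe sequence of length $T$ with all slacks at most $f$, where $f\ge1$, uses at least $T+g\lceil T/f\rceil$ elements. In a safe schedule, for every $f\ge0$, type $i$ has slack at most $f$ in at most $H_i(f)$ periods.*

*Proof:* Apply Lemma 4.2 until no term is left. This takes at least $\lceil T/f\rceil$ applications, which proves the first assertion. The second is trivial for $f=0$. Otherwise, apply the first assertion to the subsequence of periods in question and use (2). ∎

For two types every slack is at most $m$, so $T_{\rm opt}\le U$. Together with Lemma 3.7, this proves Theorem 3.1.

To obtain the exact value, we use the fact that the two slacks in the last period cannot both be large. Define arrays $W_r$ by $W_0(u,v)=m\min(u,v)$ and, for $r\ge1$, by $W_r(u,0)=W_r(0,v)=0$ and
$$W_r(u,v)=\left\lfloor\frac{W_{r-1}(u-1,v)+W_{r-1}(u,v-1)+F}2\right\rfloor.$$
For integers $u,v,r\ge0$, say that a schedule *fits* $(u,v,r)$ if it uses at most $u(g_1+m)+g_1-rm$ processors of type 1 and at most $v(g_2+m)+g_2-rm$ processors of type 2.

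**Lemma 4.4** *A safe schedule that fits $(u,v,r)$ has length $T\le W_r(u,v)$.*

*Proof:* If $T>mu$, Lemma 4.3 requires at least $mu+1+g_1(u+1)$ processors of type 1, which is too many. The same argument applies to type 2, so $T\le m\min(u,v)$. This settles the cases $r=0$ and $uv=0$. The case $T=0$ is trivial.

Otherwise we use induction on $r$. Let $f_1$ and $f_2$ be the slacks in the last period. Apply Lemma 4.2 to type 1 and delete the corresponding periods from the schedule. The result is safe and has length at least $T-f_1$. It uses at least $g_1$ fewer processors of type 1, so it fits $(u-1,v,r-1)$. Therefore
$$T-f_1\le W_{r-1}(u-1,v).$$
Starting again from the original schedule with type 2 gives
$$T-f_2\le W_{r-1}(u,v-1).$$
Add these inequalities, and use $f_1+f_2=F$ and the integrality of $T$. ∎

Because of the rounding, the number of iterations needed to reach $W$ is bounded independently of $u$ and $v$.

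**Lemma 4.5** *We have $W_{m^2}=W$. Moreover, $L(u,v)=c(|u-v|)$ whenever $u,v\ge q(q+1)$.*

*Proof:* Put $K=q(q+1)$, $\delta=|u-v|$ and $L_r(u,v)=m\min(u,v)-W_r(u,v)$. These arrays are symmetric and vanish on the axes. We have $L_0=0$, and $L_r$ is obtained by inserting $L_{r-1}$ into the right side of (4). That side is monotone and preserves nonnegativity. By Lemma 3.6,
$$0\le L_r(u,v)\le L_{r+1}(u,v)\le L(u,v)\le c(\delta). \tag{6}$$
Induction on $r$ also shows that $L_r(u,v)=L(u,v)$ when $r\ge u+v$.

Let $e_r(u,v)=c(\delta)-L_r(u,v)$. We claim that
$$e_r(u,v)\le\max\left(0,\left\lfloor\frac{K-\delta-r}2\right\rfloor\right)\qquad\text{whenever }u,v\ge r. \tag{7}$$
For $\delta\ge q$ the left side is zero by (6), so assume $\delta<q$. We use induction on $r$. For $r=0$, the claim follows from $2c(\delta)+\delta\le2c(0)=K$.

Let $r\ge1$, and write $\beta$ for the right side of (7). If $\delta=0$, then $e_r(u,u)=e_{r-1}(u-1,u)\le\beta$. If $0<\delta<q$, then (4) and (5) give
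$$e_r(u,v)=\left\lfloor\frac{e_{r-1}(u-1,v)+e_{r-1}(u,v-1)}2\right\rfloor.$$
One of the two points on the right has coordinate difference $\delta+1$, and its term is at most $\beta$. The other has difference $\delta-1$, and its term is at most $\beta+1$. The floor of their average is at most $\beta$, which proves (7).

If $u,v\ge K$, then (6) and (7) give $L_K(u,v)=L(u,v)=c(\delta)$. Since $K\le m^2$, also $L_{m^2}(u,v)=L(u,v)$. If $\delta\ge q$, all terms of (6) vanish. In the remaining case, $\min(u,v)\le K-1$ and $\delta\le q-1$, so
$$u+v\le2q^2+3q-3\le4q^2\le m^2.$$
Thus $L_{m^2}=L$ everywhere. ∎

Under the hypotheses of Theorem 3.2, every schedule fits $(B_1,B_2,m^2)$, and $U=m\min(B_1,B_2)$. Lemmas 3.7, 4.4 and 4.5 therefore prove that theorem.

It remains to compare $T_{\rm opt}$ with $T_{\rm fix}$. We show that a type which far outlives a fixed division must have large total slack. The function $H_i$ need not be concave, so the main step is to bound its failure to be concave.

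**Lemma 4.6** *Let $\varphi\ge1$ and $s$ be integers with $H_i(\varphi)\le s<H_i(\varphi+1)$. In a safe schedule of length $T>9s/4$, the slacks of type $i$ sum to at least $(\varphi+2)T-3s$.*

*Proof:* We drop the index $i$. Let $b$ be the largest integer with $N-gb>s$. By (1), the inequality $H(\varphi+1)>s$ implies $b\ge1$, and $H(\varphi)\le s$ implies $\varphi b\le s$. We first show that
$$H(\varphi-j)+H(\varphi+j)\le2s+\min(\varphi-j,\ jb)\qquad(1\le j\le\varphi). \tag{8}$$

Let $B$ and $B'$ attain the maximum in (1) for $\varphi-j$ and $\varphi+j$, respectively. Since $H(\varphi-j)\le s$, we may assume that $H(\varphi+j)>s$. Then $B'\le b$, so $H(\varphi+j)\le(\varphi+j)b\le s+jb$. This bounds the left side of (8) by $2s+jb$.

If $B+B'\ge2b+2$, the left side is at most $2N-g(B+B')\le2s$. Otherwise it is at most
$$(\varphi-j)(B+B')+2jB'\le(\varphi-j)(2b+1)+2jb\le2s+\varphi-j.$$
This proves (8).

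Let $E=\sum_{j=1}^{\varphi}\min(\varphi-j,jb)$ and $D=T-2s$. Then $D$ is an integer with $4D>s\ge\varphi b$. We check that $E\le(\varphi-1)D$.

- If $b\ge2$, then $D>\varphi/2$ and $E\le\varphi(\varphi-1)/2$.
- If $b=1$ and $\varphi$ is odd, then $4D\ge\varphi+1$ and $4E=\varphi^2-1$.
- If $b=1$ and $\varphi$ is even, then $4D\ge\varphi+2$ and $4E=\varphi^2\le(\varphi-1)(\varphi+2)$.

The total slack is the sum, over $f\ge0$, of the number of periods with slack greater than $f$. By Lemma 4.3 and (8), it is at least
$$\sum_{f=0}^{2\varphi}\big(T-H(f)\big)\ \ge\ (2\varphi+1)(T-s)-(\varphi-1)(T-2s)\ =\ (\varphi+2)T-3s.$$
∎

**Lemma 4.7** *For every $k\ge2$, we have $T_{\rm opt}\le\frac{3k}{k+1}T_{\rm fix}$.*

*Proof:* Write $T=T_{\rm opt}$ and $s=T_{\rm fix}$.

First let $k=2$. Put $f=\lfloor F/2\rfloor$ and $T'=\lceil T/2\rceil$. Since $2f\ge m$, we have $\lceil T'/f\rceil=\lceil T/(2f)\rceil\le\lceil T/m\rceil$. As $T\le U$, equivalence (2) gives $T'\le H_i(f)$ for both types. Thus $s\ge T/2$.

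Now let $k\ge3$, and suppose that $T>3ks/(k+1)$. Then $T>9s/4$. Let $\varphi_i\ge0$ be the largest integer with $H_i(\varphi_i)\le s$. It exists because $H_i(F)\ge T>s$ by Lemma 4.3. We have
$$\sum_i(\varphi_i+1)\ge F+1,$$
since otherwise some fixed division would survive longer than $s$.

In a safe schedule of length $T$, the slacks of type $i$ sum to more than $(\varphi_i+1-1/k)T$. For $\varphi_i=0$, this holds because all slacks are positive. For $\varphi_i\ge1$, it follows from Lemma 4.6 and $3s<(1+1/k)T$. Summing over the types shows that the total slack exceeds $FT$. But it equals $FT$, a contradiction. ∎

Lemmas 3.8 and 4.7 prove Theorem 3.3.

## 5 Future Research

For two types, Theorem 3.1 locates the optimum within $q(q+1)/2$ for all parameters, but the exact formula of Theorem 3.2 requires $g_i\ge m^3$ and excludes some pool sizes. In the remaining cases it may pay to break up a lightly used batch and distribute its processors among other batches. We do not know whether the exact optimum then has a simple description.

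Theorem 3.1 has no direct analogue for three or more types. For equal types with $k\ll F\ll g_i\ll N_i$, giving every type the largest possible slack $F-k+1$ would multiply $T_{\rm fix}$ by nearly $k$, which Theorem 3.3 rules out. It would be interesting to find the limit of $T_{\rm opt}/N$ for $k\ge3$ pools of size $N$, with $F$ and the $g_i$ fixed.

Our schedules also return to batches that they have set aside. One may ask how much of the gain remains if a processor, once switched off, cannot be used again.
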